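# Minimizing a Ratio of Submodular Functions When Only the Ratio Is Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for minimizing a ratio $f/g$ of monotone submodular functions evaluate $f$ and $g$ separately. We ask what can be done when an oracle returns only the ratio. For a modular denominator, where separate oracles make the problem easy, we find a sharp threshold at 2. Any factor below 2 requires exponentially many queries, while any factor above 2 is achievable with quasi-polynomially many, provided the unknown weights are polynomially bounded. Polynomially many queries give a factor of 9. These guarantees are fragile: a denominator of curvature $\tilde O(n^{-1/2})$ can force a factor of $\tilde\Omega(\sqrt n)$, and a non-monotone numerator rules out every finite factor. For two general monotone submodular functions, the optimal factor is $\Theta(n/\log n)$.

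## 1. Introduction

Let $V$ be a set of $n\ge2$ items. We abbreviate $X\cup\{v\}$ and $X\setminus\{v\}$ to $X+v$ and $X-v$, and write $f(v|X)=f(X+v)-f(X)$. A function $f:2^V\to\mathbb R_+$ is *monotone* if these gains are nonnegative, and *submodular* if they do not increase as $X\not\ni v$ grows. Bai et al. (2016) introduced ratio of submodular (RS) minimization:

$$\text{Problem 1: }\quad h^*=\min_{\emptyset\ne X\subseteq V}h(X),\qquad h(X)=\frac{f(X)}{g(X)},$$

where $f$ and $g$ are monotone, submodular and positive on nonempty sets. Although they treat RS functions $h$ as a class of set functions, their algorithms need a factorization of $h$. We study whether the function itself is enough:

$$\text{Problem 2: }\quad\text{solve Problem 1 given only an oracle for }h.$$

We may assume $f(\emptyset)=g(\emptyset)=0$. A function is *modular* if it has the form $w(X)=\sum_{v\in X}w_v$. The *curvature* of $g$ is $\kappa_g=1-\min_v g(v|V-v)/g(v)$. Algorithms may be randomized and must succeed with probability $2/3$. We measure their cost in oracle queries.

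Our results are in the last column below.

| $f$ | $g$ | Separate oracles (known) | Ratio oracle |
|---|---|---|---|
| monotone | modular | $1+\epsilon$ | threshold $2$ |
| monotone | $\kappa_g=\tilde O(n^{-1/2})$ | $1+o(1)$ | $\Omega(\sqrt n/\log n)$ |
| monotone | monotone | $\tilde\Theta(\sqrt n)$ | $\Theta(n/\log n)$ |
| non-monotone | modular | $1+\epsilon$ | no finite factor |

The first row is the main result. In the instances behind its lower bound, the oracle's answers reveal essentially nothing about the weights. Even so, a factor of $2+\epsilon$ is achievable.

### 1.1. Applications

**Unit costs:** Suppose that $f(X)$ is the cooperative cost of serving a set of clients, and that $w(X)$ is their total demand. A provider may quote the price per unit while keeping both totals confidential. Finding the cheapest pool of clients is then Problem 2 with a modular denominator.

**Reported scores:** Retrieval and subset selection are often assessed by a single ratio, such as the F-measure or utility per unit cost. Problem 2 models an evaluator that reports only this score.

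### 1.2. RoadMap of this Paper

Section 2 discusses earlier work and proves an identity relating two factorizations of one ratio. Section 3 gives the algorithms, and Section 4 gives the lower bounds. Section 5 treats non-monotone numerators.

## 2. Connections to Related Problems

**Connections to RS optimization:** With separate oracles, Bai et al. (2016) obtain a factor of $O(\sqrt n\log n)$ and prove a lower bound of $n^{1/2-\epsilon}$. For modular $g$ they minimize $f-\lambda g$ inside a binary search. Applying that method to $\sum_{v\in X}g(v)$ in place of $g$ loses at most $1/(1-\kappa_g)$. Later work also evaluates both functions or has an explicit denominator (Qian et al., 2017; Perrault et al., 2021; Harb et al., 2025). To our knowledge, Problem 2 has not been studied.

**Relation to other oracles and to cost sharing:** Submodular maximization has been studied with inexact values (Horel & Singer, 2016) and with comparisons (arXiv:2612.48037). Our oracle instead distorts $f$ by a structured factor that may be very large.

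Our main algorithm borrows the descending process of Moulin & Shenker (2001), with cost shares that are discounted versions of weighted Shapley values (Kalai & Samet, 1987). The difficulty here is that the shares cannot be observed. Our lower bounds use the hidden-set method (Goemans et al., 2009; Svitkina & Fleischer, 2011), with smooth constructions in the spirit of Vondrák (2013).

**Relation to learning the denominator:** Let $g=w$ be modular. Each candidate weight vector $w'\ge0$ determines a candidate numerator $f'(X)=h(X)w'(X)$, with $f'(\emptyset)=0$. Monotonicity and submodularity inequalities for $f'$ are linear in $w'$. These inequalities need not identify $w$, but they let us compare a candidate with the truth.

Fix an item $s$, called the *probe*, and scale so that $w_s=w'_s=1$. For $X\subseteq V-s$ and $u\notin X+s$, put

$$m(X)=f(s|X),\qquad m'(X)=f'(s|X),\qquad \sigma_u(X)=m(X)-m(X+u)\ge0 .$$

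**Lemma 2.1.** *For every $X\subseteq V-s$,*

$$f(X+s)+m(X)\,w'(X)=f'(X+s)+m'(X)\,w(X).\tag{1}$$

*If $u\notin X+s$ and $m'(X+u)\le m'(X)$, then*

$$f(u|X+s)\le f'(u|X+s)+w_u\,m'(X+u)-w'_u\,m(X+u)+w'(X)\,\sigma_u(X).\tag{2}$$

*Proof.* We have $f(Y)w'(Y)=f'(Y)w(Y)$ for every $Y$. Subtracting the case $Y=X$ from the case $Y=X+s$ gives (1). Now subtract (1) at $X$ from (1) at $X+u$, and discard the nonpositive term $w(X)(m'(X+u)-m'(X))$. This gives (2). □

Thus an expensive item can look cheap under some candidate only by reducing the gain of the probe. Such reductions telescope along a chain of sets, even when each item uses a different candidate.

## 3. Approximation Algorithms with a Ratio Oracle

### 3.1. Modular f and Submodular g

Here $h(X)\ge\sum_{v\in X}f(v)/\sum_{v\in X}g(v)\ge\min_v h(v)$. The best singleton is therefore optimal, and the weaker oracle costs nothing.

### 3.2. Submodular f and Modular g

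Let $g=w$, and let $B$ be a known upper bound on $\max_v w_v/\min_v w_v$.

**Theorem 3.1.** *When $g$ is modular, Problem 2 admits:*

- **(P)** *a 9-approximation with $\mathrm{poly}(n,\log B)$ queries;*
- **(Q)** *for every fixed $\delta>0$, a $(2+\delta)$-approximation with $\exp(O(\log^5(nB)))$ queries.*

*In each case, the number of linear programs solved obeys the same bound.*

Both parts use one algorithm. It maintains a vector $y\in(0,1]^V$, and lowers $y_u$ whenever no candidate weights make both $u$ and the probe look cheap. We first specify the averages that define "cheap".

**Smoothing:** Fix $0<\epsilon\le10^{-3}$. Define $\gamma$ by $n^\gamma=1+\epsilon$, and set $\beta=(1+\epsilon)^{-\gamma}$. Let $\eta_v$, for $v\in V$, be independent exponential variables of mean 1, and put $\xi_v=\eta_v^{-\gamma}/\Gamma(1-\gamma)$. Then $\mathbb E\xi_v=1$ and $\mathbb E\max_v\xi_v\le1+\epsilon$.

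Let $\psi$ be monotone and submodular with $\psi(\emptyset)=0$. Its Lovász extension $\hat\psi(y)=\int_0^\infty\psi(\{v:y_v>t\})\,dt$ is convex, nondecreasing and positively homogeneous (Lovász, 1983). The same is true of $\tilde\psi(y)=\mathbb E\,\hat\psi((y_v\xi_v)_v)$. By Jensen's inequality and the bound on $\mathbb E\max_v\xi_v$,

$$\hat\psi\le\tilde\psi\le(1+\epsilon)\hat\psi.\tag{3}$$

For $\rho\in\mathbb R_+^V$, define

$$S_t=\{v:\eta_v<t\rho_v^{1/\gamma}\},\qquad p(t)=\frac{t^{-\gamma}e^{-t}}{\Gamma(1-\gamma)},\qquad I_\rho[\varphi(S)]=\int_0^\infty p(t)\,\mathbb E\varphi(S_t)\,dt .$$

Order the items by decreasing $y_v\xi_v$, and let $P_u$ be the set of predecessors of $u$. If $y_u>0$, conditioning on $\eta_u$ gives $\mathbb E[\xi_u\varphi(P_u)]=I_{y/y_u}[\varphi(S-u)]$. In particular,

$$\partial_u\tilde\psi(y)=I_{y/y_u}[\psi(u|S-u)].$$

The density $p$ is decreasing. Rescaling $t$ by $1+\epsilon$ therefore shows that, for nonnegative nonincreasing $\varphi$,

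$$\rho\ge\beta\rho'\quad\Longrightarrow\quad I_\rho[\varphi]\le(1+\epsilon)I_{\rho'}[\varphi].\tag{4}$$

Now fix a probe $s$ and a vector $y\in(0,1]^V$ with $y_s=1$. Sums over $u$ will exclude $s$. Let $f_s(X)=f(X+s)-f(s)$, and write

$$\mathbb E_u[\varphi(X)]=I_{y/y_u}[\varphi(S-u-s)],\qquad d_u=\mathbb E_u[f(u|X+s)].$$

Our potential function is

$$\Phi(y)=f(s)+\tilde f_s(y)=f(s)+\sum_u y_ud_u .$$

Its partial derivatives are the $d_u$, and (3) gives $\hat f(y)\le\Phi(y)\le(1+\epsilon)\hat f(y)$.

We also need a summation rule. Given functions $a_u$, evaluate each $a_u$ at the predecessors of $u$ in an ordering of $V-s$. Suppose that, for every ordering, all partial sums of the resulting sequence are at most some $c\ge0$. Abel summation with the decreasing multipliers $y_u\xi_u$ then gives

$$\sum_u y_u\mathbb E_u[a_u]=\mathbb E\sum_u y_u\xi_u\,a_u(P_u-s)\le(1+\epsilon)c.\tag{5}$$

The next lemma provides one probe that works throughout the descent.

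**Lemma 3.2.** *Let $\lambda>(1+\epsilon)^3h^*$. There exist $z\in[0,1]^V$ and $s$ with $z_s=1$ such that the following holds. Scale so that $w_s=1$, and put $\zeta=\beta z$. For every $y\in(0,1]^V$ with $y_s=1$ and $y\ge\zeta$:*

- *(a) $d_u\le\lambda w_u/(1+\epsilon)$ whenever $y_u<z_u$;*
- *(b) $\mathbb E_u[m(X+u)]\le\lambda/(1+\epsilon)$ and $\mathbb E_u[m(X)]\le2\lambda$ for all $u\ne s$;*
- *(c) $f(s)+\sum_u\zeta_ud_u\le\lambda\,w\cdot\zeta$;*
- *(d) $f(v|V-v)\le\lambda w_v$ whenever $z_v>0$.*

*Proof.* Put $\lambda_0=\lambda/(1+\epsilon)^2$, and let $z$ minimize $\tilde f(z)-\lambda_0\,w\cdot z$ over $[0,1]^V$. By (3), the indicator of an optimal set has negative value. Homogeneity then implies that $z_s=1$ for some $s$. Optimality gives

$$\partial_v\tilde f(z)\le\lambda_0w_v\qquad\text{whenever }z_v>0.\tag{6}$$

This implies (d). If $y_u<z_u$, then $y/y_u\ge\beta z/z_u$, so (a) follows from (4), (6) and submodularity.

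For (b), note that $y/y_u\ge\beta z$. Hence

$$\mathbb E_u[m(X+u)]\le(1+\epsilon)I_z[m(S-s)]\le(1+\epsilon)\lambda_0 .$$

Next, let $J(t)=\mathbb E\,m(S_t-u-s)$, computed with $\rho=z$. The event $u\notin S_t$ has probability at least $e^{-t}$ and is independent of the other items. Since $J$ is nonincreasing,

$$\lambda_0\ge\int p(t)e^{-t}J(t)\,dt=2^{\gamma-1}\int p(t)J(t/2)\,dt\ge\tfrac12\int p(t)J(t)\,dt .$$

Applying (4) finishes the proof of (b).

Finally, convexity and homogeneity give $\sum_u\zeta_ud_u\le\tilde f_s(\zeta)\le\tilde f_s(z)$. The left side of (c) is thus at most $(1+\epsilon)\hat f(z)\le(1+\epsilon)\lambda_0\,w\cdot z$. This is at most $\lambda\,w\cdot\zeta$, because $\beta\ge1/(1+\epsilon)$. □

**Sampling:** For one draw of $\eta$, and with $\rho=y/y_u$, consider

$$Y=\int_0^{\eta_u}\frac{t^{-\gamma}}{\Gamma(1-\gamma)}\,\varphi(S_t-s)\,dt .$$

Its mean is $\mathbb E_u[\varphi]$. Let $\nu_u[\varphi]$ be its average over $K$ independent draws, with the same draws used for all $u$. Each draw orders $V-s$ by decreasing $y_v\xi_v$. The functional $\nu_u$ is an explicit nonnegative measure on those prefixes of the $K$ orderings that do not contain $u$.

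**Lemma 3.3.** *Let $\varphi$ be nonnegative and nonincreasing. Then $\nu_u[\varphi]$ is within a factor $1+\epsilon$ of $\mathbb E_u[\varphi]$, except with probability $2e^{-\Omega(K\epsilon^2)}$.*

*Proof.* Put $\mu=\mathbb EY$, and condition on the process up to time $t$. By memorylessness, $S_{t+r}$ can be coupled to contain a fresh copy of $S_r$. Both $t^{-\gamma}$ and $\varphi(S-s)\mathbf 1[u\notin S]$ are nonincreasing. Hence the part of the integral after time $t$ has conditional mean at most $\mu$.

Write $Y^j$ as $j!$ times an integral over $t_1<\dots<t_j$, and integrate from the last variable backwards. This is Kac's moment argument, and it gives $\mathbb EY^j\le j!\mu^j$. Bernstein's inequality completes the proof. □

**The test:** An item $u\ne s$ *passes* if there is a vector $w'\ge0$ with $w'_s=1$ such that

$$0\le m'(X+u)\le m'(X),\qquad f'(u|X+s)\ge0\qquad\text{for all }X\in\operatorname{supp}\nu_u,\tag{7}$$

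$$\nu_u[m'(X+u)]\le\lambda,\qquad \nu_u[f'(u|X+s)]\le\lambda w'_u .\tag{8}$$

Each of the two variants adds further linear constraints.

- **Variant P** requires $f'(u|V-u)\le\lambda w'_u$ and $f'(s|V-s)\ge0$.
- **Variant Q** guesses, for every nonempty prefix $X$ of the $K$ orderings, an interval $[(1+\epsilon)^j,(1+\epsilon)^{j+1}]$ that contains $w(X)$. It requires $w'(X)$ to lie in the same interval.

**Algorithm 1** PROBEDESCENT

```
1: Input: an oracle for h, the bound B, a value λ and a probe s.
2: Delete every item v with h(v) > nBλ, and set y ← (1,…,1).
3: for N rounds do
4:     Query h on every nonempty level set {v : y_v > t}.
5:     Make K fresh draws of η and form the measures ν_u.
6:     D ← {u ≠ s : u does not pass the test}.
7:     y_u ← β·y_u for every u in D.
8: end for
9: Return the queried set with the smallest ratio.
```

The heaviest item of an optimal set shows that $h^*\le\min_vh(v)\le nh^*$. By trying $O(\epsilon^{-1}\log n)$ values, we may therefore assume

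$$(1+\epsilon)^3h^*<\lambda\le(1+\epsilon)^4h^*.$$

Line 2 then preserves every optimal set. From now on, $V$ denotes the items that remain. We try all probes and analyze the one given by Lemma 3.2. In variant Q we try all sequences of guesses with the same draws, and analyze the correct sequence.

Set $\alpha=8.5$ in variant P and $\alpha=2+13\epsilon$ in variant Q. For the analysis, define nonnegative *charges* $c_u(X)$. In variant Q, let $c_u(X)=w(X)\sigma_u(X)$. In variant P, let

$$c_u(X)=\begin{cases}2w(X+u)\,\sigma_u(X)&\text{if }m(X+u)\le h(X+u+s)/2,\\ f(u|X+s)&\text{otherwise.}\end{cases}$$

Call a round *accurate* if the estimate of Lemma 3.3 holds for every $u$ and each of the functions $1$, $f(u|X+s)$ and $m(X+u)$. Call it *light* if

$$\sum_uy_u\nu_u[c_u]\le(1+\epsilon)\sum_uy_u\mathbb E_u[c_u].$$

**Lemma 3.4.** *Consider an accurate, light round with $y\ge\zeta$. If every set queried in this round has ratio greater than $\alpha\lambda$, then $\sum_{u\in D}y_ud_u\ge\epsilon\Phi(y)$.*

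*Proof.* The level sets queried in line 4 give $\Phi(y)\ge\hat f(y)\ge\alpha\lambda\,w\cdot y$. It therefore suffices to show that

$$U:=\Phi(y)-\sum_{u\in D}y_ud_u\le(1-\epsilon)\alpha\lambda\,w\cdot y .$$

By Lemma 3.2(c) and accuracy,

$$U\le\lambda\,w\cdot\zeta+(1+\epsilon)A,\qquad\text{where }A=\sum_{u\notin D}(y_u-\zeta_u)\,\nu_u[f(u|X+s)].\tag{9}$$

Put $\mu_u=\nu_u[m(X+u)]$. By Lemma 3.2(b) and accuracy, $\mu_u\le\lambda$. For a passing item $u$, let $w'$ be a solution of its test. This solution may depend on $u$.

*Variant Q.* We claim that every passing item satisfies

$$\nu_u[f(u|X+s)]\le w_u\big((2+3\epsilon)\lambda-\mu_u\big)+(1+\epsilon)\nu_u[c_u].\tag{10}$$

Since $w'(X)\le(1+\epsilon)w(X)$, inequalities (2) and (8) bound the left side by

$$w'_u(\lambda-\mu_u)+\lambda w_u+(1+\epsilon)\nu_u[c_u].$$

This proves (10) when $w'_u\le(1+\epsilon)w_u$.

Otherwise write $w'_u=(1+\epsilon)r$ with $r>w_u$, and abbreviate $h_1=h(X+u+s)$. Expanding $f=hw$ and $f'=hw'$ gives

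$$f(u|X+s)-h_1w_u=\frac{w(X+s)}{w'(X+s)}\big(f'(u|X+s)-h_1w'_u\big).$$

The fraction is within a factor $1+\epsilon$ of 1, and $f'(u|X+s)\ge0$. Hence

$$f(u|X+s)\le(1+\epsilon)f'(u|X+s)-h_1(r-w_u).$$

We have $h_1>2\lambda$ and $\nu_u[1]\ge1/(1+\epsilon)$, so

$$\nu_u[f(u|X+s)]\le(1+\epsilon)^2\lambda r-\frac{2\lambda}{1+\epsilon}(r-w_u)\le(1+\epsilon)^2\lambda w_u .$$

As $\mu_u\le\lambda$, this also implies (10).

Next we bound the charges. Along any ordering, the terms $c_u(X)-w_um(X+u)$ telescope. Their sum over a prefix $T$ is $-w(T)m(T)\le0$. By (5), lightness and accuracy,

$$(1+\epsilon)\sum_uy_u\nu_u[c_u]\le(1+\epsilon)^3\sum_uy_uw_u\mu_u\le\sum_uy_uw_u\mu_u+4\epsilon\lambda\,w\cdot y .$$

Both terms on the right of (10) are nonnegative, so we may extend the sum defining $A$ to all $u$ after applying (10). This yields

$$A\le(2+3\epsilon)\lambda\,w\cdot(y-\zeta)+\sum_u\zeta_uw_u\mu_u+4\epsilon\lambda\,w\cdot y\le(2+7\epsilon)\lambda\,w\cdot y-\lambda\,w\cdot\zeta .$$

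By (9), $U\le(2+10\epsilon)\lambda\,w\cdot y\le(1-\epsilon)\alpha\lambda\,w\cdot y$.

*Variant P.* Put $\Delta_v=h(V-v)-h(V)$. Then

$$\Delta_v\,w(V)=h(V-v)\,w_v-f(v|V-v),$$

and the same identity holds for $w'$ and $f'$. All queried ratios exceed $8\lambda$. Taking $v=s$ and using Lemma 3.2(d), we get

$$\Delta_sw(V)\ge\tfrac78h(V-s)\ge\tfrac78\Delta_sw'(V).$$

Thus $\Delta_s>0$ and $w'(V)\le\frac87w(V)$. Taking $v=u$, we get

$$\tfrac78h(V-u)w'_u\le\Delta_uw'(V)\le\tfrac87\Delta_uw(V)\le\tfrac87h(V-u)w_u,$$

where the first inequality also shows that $\Delta_u\ge0$. Hence $w'_u\le1.31w_u$.

Identity (1) at $T=X+u$ can be rewritten as

$$\big(h(T+s)-m(T)\big)w'(T)=\big(h(T+s)-m'(T)\big)w(T).$$

In the first case of the definition of $c_u$, this gives $w'(X)\le w'(T)\le2w(T)$. By (2),

$$f(u|X+s)\le f'(u|X+s)+w_um'(X+u)+c_u(X).$$

In the second case, the same inequality follows from (7). By (8), we conclude that

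$$\nu_u[f(u|X+s)]\le2.31\lambda w_u+\nu_u[c_u].$$

Now consider any prefix of any ordering. By telescoping $w(\cdot)m(\cdot)$ again, its charges of the first kind sum to at most $2\sum w_um(X)$. If it has a charge of the second kind, let $T=X+u$ correspond to the last one. These charges sum to at most

$$f(T+s)-f(s)\le2m(T)\big(w(T)+1\big)-f(s)\le2\sum w_um(X+u)+f(s).$$

Thus (5) and Lemma 3.2(b,c) give

$$\sum_uy_u\mathbb E_u[c_u]\le6\lambda\,w\cdot y+(1+\epsilon)\lambda\,w\cdot\zeta .$$

Substituting into (9) and using lightness,

$$U\le(1+\epsilon)^3\lambda\big(2\,w\cdot\zeta+2.31\,w\cdot(y-\zeta)+6\,w\cdot y\big)\le8.34\lambda\,w\cdot y .$$

This is at most $(1-\epsilon)\alpha\lambda\,w\cdot y$. □

*Proof of Theorem 3.1.* Initially $y\ge\zeta$. Suppose this holds at the start of an accurate round. By Lemma 3.2(a,b,d), the true weights solve the test of every $u$ with $y_u<z_u$. Only coordinates with $y_u\ge z_u$ can therefore be lowered, and $y\ge\zeta$ is preserved.

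Let $y^+$ be the vector after the round. For $u\in D$ we have $y/y_u\ge\beta y^+/y^+_u$. By convexity and (4),

$$\Phi(y)-\Phi(y^+)\ge(1-\beta)\sum_{u\in D}y_u\,\partial_u\Phi(y^+)\ge\frac{1-\beta}{1+\epsilon}\sum_{u\in D}y_ud_u .$$

Here $1-\beta=\Theta(\epsilon^2/\log n)$. By Lemma 3.4, until a ratio of at most $\alpha\lambda$ is found, every accurate light round multiplies $\Phi$ by at most $1-\Omega(\epsilon^3/\log n)$.

The potential never increases. By line 2 it starts below $2n^2B^2\lambda$, and it always satisfies $\Phi\ge f(s)\ge h^*\ge\lambda/2$. Hence $O(\epsilon^{-3}\log^2(nB))$ such rounds suffice.

By Markov's inequality, each round is light with conditional probability at least $\epsilon/2$. Take

$$N=\Theta(\epsilon^{-4}\log^2(nB)),\qquad K=\Theta(\epsilon^{-2}\log(nN)).$$

With probability at least $2/3$, all rounds are accurate and enough of them are light. The output then has ratio at most $\alpha(1+\epsilon)^4h^*$. This is below $9h^*$ in variant P, and at most $(2+22\epsilon)h^*$ in variant Q.

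Each round uses $O(Kn^2)$ queries and at most $n$ linear programs. In variant Q, the prefix weights of an ordering increase and lie in $[1/B,nB]$. A guess for that ordering is therefore specified by $O(\epsilon^{-1}\log(nB))$ positions. For fixed $\epsilon$, the $NK$ orderings give $\exp(O(\log^5(nB)))$ sequences of guesses. □

### 3.3. Submodular f and Submodular g

For the general case we use a standard partitioning argument (cf. Halldórsson, 2000).

**Theorem 3.5.** *For every integer $1\le k\le n$, Problem 2 admits an $\lceil n/k\rceil$-approximation with $2^k\lceil n/k\rceil$ queries.*

*Proof.* Split $V$ into $\lceil n/k\rceil$ blocks of size at most $k$, and query all nonempty subsets of each block. Let $X^*$ be optimal. By subadditivity, its intersection $X$ with some block has $g(X)\ge g(X^*)/\lceil n/k\rceil$. By monotonicity, $f(X)\le f(X^*)$. □

## 4. Hardness with a Ratio Oracle

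Each construction below depends on a uniformly random set $R\subseteq V$ of size $r$. We write $a=|X\cap R|$ and $b=|X\setminus R|$.

Suppose that a function $h_0$, independent of $R$, satisfies $\Pr[h(X)\ne h_0(X)]\le\pi$ for every fixed $X$. Run a $Q$-query algorithm against $h_0$, and take a union bound over its queries and its output. With probability at least $1-(Q+1)\pi$, the algorithm behaves identically on $h$ and returns a set of ratio at least $\min h_0$.

We first show that Theorem 3.5 is tight.

**Theorem 4.1.** *For general monotone submodular $f$ and $g$, every algorithm with $Q\ge n$ queries has approximation factor $\Omega(n/\log Q)$.*

*Proof.* Take $r=\lfloor n/2\rfloor$ and $k=\lceil\log_2(10(Q+1))\rceil$. We may assume $k\le r$. Define

$$g(X)=\min\{r,\ a+rb\},\qquad f(X)=\min\{r,\ \min\{a,k\}+rb\}.$$

Both are truncations of monotone submodular functions. Their ratio is 1 unless $X\subseteq R$ and $|X|>k$, which has probability at most $2^{-k}$. However, $h(R)=k/r$. □

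The other constructions use an extension lemma. Subscripts on $F$ denote partial derivatives.

**Lemma 4.2.** *Let $q>0$ and $1\le k\le r\le k+q(n-r)$, and put*

$$\Omega=\{(a,b)\in[0,r]\times[0,n-r]:a\le k+qb\}.$$

*Let $F$ be smooth with $F(0,0)=0$. Suppose that on $\Omega$ its first partial derivatives are nonnegative and its second partial derivatives are nonpositive. Then some monotone submodular $f$ satisfies $f(X)=F(a,b)$ whenever $(a,b)\in\Omega$, and*

$$f(R)=F(k,0)+\int_k^rF_a\big(t,(t-k)/q\big)\,dt .$$

*Proof.* On the rest of the rectangle, replace $F$ by

$$F(k+qb,b)+\int_{k+qb}^aF_a\big(t,(t-k)/q\big)\,dt .$$

The partial derivatives of this expression are $F_a(a,(a-k)/q)$ and $F_b(k+qb,b)$. They agree with those of $F$ on the line $a=k+qb$.

The derivatives of the combined function are therefore continuous and nonnegative. They are nonincreasing in both variables on each side of the line, and hence on the whole rectangle. Restricting to integer points gives $f$. □

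**Theorem 4.3.** *For every fixed $\delta\in(0,1)$ and even $n$, a $(2-\delta)$-approximation requires $e^{\Omega(\delta^2n)}$ queries. This holds even when $g$ is modular with weights in $\{1,B\}$, where $B=O(1/\delta)$.*

*Proof.* Take $r=n/2$, $q=1$, $k=\delta r/10$ and $B=10/\delta$, with $n$ large. Set

$$g=a+Bb,\qquad h_0=1-\frac{a+b}{(B+3)r},\qquad F=h_0\,g .$$

The function $h_0$ depends only on $|X|$, and it is at least $1-\delta/5$. All second partial derivatives of $F$ are negative. On $[0,r]^2$,

$$F_a=1-\frac{2a+(B+1)b}{(B+3)r}\ge0,\qquad F_b=B-\frac{(B+1)a+2Bb}{(B+3)r}\ge0 .$$

Let $f$ be given by Lemma 4.2. Since $F_a(t,t-k)\le1-(t-k)/r$, we have $f(R)\le k+r/2$. Thus $h(R)\le1/2+\delta/10$.

For a fixed $X$, Hoeffding's inequality for sampling without replacement gives $\Pr[a>k+b]\le e^{-\delta^2n/800}$. Outside this event, $h(X)=h_0(X)$. Finally,

$$\frac{1-\delta/5}{1/2+\delta/10}>2-\delta.\qquad\square$$

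Theorems 3.1 and 4.3 establish the threshold of 2 for polynomially bounded weights. Whether polynomially many queries suffice for $2+\delta$ remains open.

With separate oracles, guarantees degrade gradually as $\kappa_g$ grows. With a ratio oracle, vanishing curvature is already enough to make the problem polynomially hard to approximate.

**Theorem 4.4.** *Let $Q\ge n$ and $k=\lceil2\ln(10(Q+1))\rceil$, and let $r$ be an integer with $k\le r\le n/(16\ln n)$. On instances with $\kappa_g\le16(r/n)\ln n$, every $Q$-query algorithm has approximation factor*

$$\Omega\Big(\min\Big\{\frac nr,\ \frac r{\log Q\,\log n}\Big\}\Big).$$

*In particular, for polynomial $Q$, curvature $O(\log^2n/\sqrt n)$ forces a factor of $\Omega(\sqrt n/\log n)$.*

*Proof.* Put $q=4r/n$ and $B=\ln(n+1)\ge2$. Define $G$ by

$$G(0)=0,\qquad G'(a)=1+4q\ln\frac{r+k}{a+k}.$$

Then $G$ is concave, and $1\le G'\le1+4q\ln n\le2$ on $[0,r]$. Hence $g=G(a)+Bb$ is monotone and submodular, with curvature at most $4q\ln n$.

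Set

$$L=a+b+k/q,\qquad h_0=(qL/k)^{-1/B},\qquad F=h_0\,g,\qquad\theta=\frac g{BL}.$$

The function $h_0$ depends only on $|X|$ and lies in $[1/e,1]$. Also $b/L\le\theta\le1$. Differentiating gives

$$F_a=h_0(G'-\theta)\ge0,\qquad F_b=h_0(B-\theta)\ge0,$$

$$F_{ab}=\frac{h_0}{BL}\big((B+1)\theta-B-G'\big)\le0,\qquad F_{bb}=\frac{h_0}{BL}\big((B+1)\theta-2B\big)\le0,$$

$$F_{aa}=h_0G''+\frac{h_0}{BL}\big((B+1)\theta-2G'\big)\le h_0\Big(\frac2L-\frac{4q}{a+k}\Big).$$

When $a\le k+qb$, we have $L\ge(k+qb)/q\ge(a+k)/(2q)$, so $F_{aa}\le0$ as well. Lemma 4.2 therefore supplies $f$.

On the line $a=k+qb$ we have $L\ge a/q$, and hence

$$1-\theta\le\frac{a+k/q}L\le q+\frac ka .$$

Since $\int_0^r(G'-1)\le4qr$, it follows that $f(R)\le2k+5qr+k\ln r$. As $g(R)\ge r$,

$$h(R)=O\Big(\frac rn+\frac{k\log n}r\Big).$$

For a fixed $X$, the hypergeometric variable $a$ satisfies $\mathbb Ee^a\le e^{2|X|r/n}$ (Hoeffding, 1963). Except with probability $e^{-k/2}$, we therefore have $a\le2(a+b)r/n+k/2$. Since $r/n\le1/4$, this implies $a\le k+qb$, and so $h(X)=h_0(X)$.

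For the last assertion, take $r=\lceil\sqrt n\ln n\rceil$. □

## 5. Non-Monotone Submodular f

Bai et al. (2016) observe that their method for modular $g$ does not need $f$ to be monotone. With a ratio oracle, monotonicity is essential.

**Corollary 5.1.** *Let $g$ be modular, and let $f$ be submodular and positive on nonempty sets, but not necessarily monotone. Then any finite approximation factor, even one depending on $n$, requires $e^{\Omega(n)}$ queries.*

*Proof.* Use the instances of Theorem 4.3 with $\delta=1/2$. Their optimum $h^*\le0.55$ does not depend on $R$, and $h_0\ge0.9$.

For $\tau>0$, replace $f$ by $f-(h^*-\tau)g$. This function is submodular and positive on nonempty sets. Every oracle answer shifts by the same constant, so the query lower bound is unchanged. The new optimum is $\tau$, whereas the algorithm returns a ratio of at least $0.35$. Since $\tau$ is arbitrary, no finite factor is possible. □
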